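# A Revelation Principle for Distinguishing Distributions Under Arbitrary Strategic Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal wants to accept an agent whose samples come from a good distribution, and to reject one whose samples come from a bad distribution. She sees only signals, which the agent produces from his samples along the edges of a bipartite graph. Zhang, Cheng, and Conitzer determined when she can succeed in the limit, and proved a revelation principle for graphs that are partial orders.

We show that if the agent sees all his samples before reporting, an asymptotic revelation principle holds on *every* graph. Against a convex family of bad types, every test on the samples can be carried out on the signals. In the error exponents, the only price is that a bad agent may pose as any distribution he can imitate. For every pair of distributions, we obtain the exact error exponent, and the sample complexity up to a universal constant. The optimal policies use random codes, and can need only the square root of the number of samples that round-by-round reporting requires. Finally, using the Kahn–Kalai theorem, we show that a non-convex family of $\ell$ bad types can require $\Omega(\ell/\log \ell)$ samples even with only $\mathrm{polylog}(\ell)$ signals.

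## 1 Introduction

Being good at something often means having options. But options are hard to observe: an evaluator sees the one that was taken, and never the ones that were passed up. The obvious remedy is to ask for a particular kind of output and count how often it is delivered. As we will see, the evaluator can do much better.

**Example.** A gallery is deciding whether to represent a photographer. He goes on one shoot per week for $T$ weeks, and submits one print from each shoot. The gallery, which knows little about photography, records only the genre of each print:

$$\Sigma=\{\text{portrait},\ \text{landscape},\ \text{street}\}.$$

A good photographer returns from each shoot with usable frames in two of the three genres, chosen uniformly at random. A bad photographer has usable frames in only one, also chosen uniformly at random.

Suppose first that prints are due weekly. The gallery can announce that it dislikes street photography. The good photographer always complies, and the bad one gets through all $T$ weeks with probability $(2/3)^T$. No policy has a smaller total error. Indeed, whatever the good photographer has sent so far, at least two genres each have probability at least $1/3$ of coming next. So there are at least $2^T$ sequences that he sends at least as often as his rival does.

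Now suppose that the whole portfolio is due at the end. The gallery posts a list of about $T(3/2)^T$ random genre sequences, and accepts any portfolio that matches one of them. The good photographer can assemble $2^T$ different portfolios, and misses the list with probability at most $e^{-T}$. The bad photographer can assemble only one, which is on the list with probability at most about $T2^{-T}$. The error now decays exponentially faster, although the gallery has no preference among the genres at all.

Is this list the best possible? And what should replace it when bad agents also have options, and also benefit from the late deadline?

We answer these questions for every graph of permitted transformations. Each bad distribution $b$ has a polytope $\mathcal M(b)$ of *sub-distributions* over samples that it can imitate. Our main theorem says that, up to a factor polynomial in $T$, the principal is in the position of a statistician who sees the samples themselves and must rule out $\mathcal M(b)$ (Theorem 1). For one good distribution $g$, a single number $C(g,b)$ is then the exact error exponent, and $\Theta(\log(1/\delta)/C(g,b))$ samples are necessary and sufficient for error $\delta$ (Theorem 2). The constants do not depend on the instance.

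A late deadline never costs the principal more than a constant factor in samples against one bad type, and it can save her a square root (Theorem 3). With many bad types the saving can be exponential (Theorem 5). In the worst case, however, no code does much better than testing against the bad types one at a time, even when they vastly outnumber the signals (Theorem 4).

### 1.1 Related Work

The model is due to Zhang, Cheng, and Conitzer [19]. They show that $g$ can be distinguished from $b$ exactly when their directed total variation distance $\epsilon$ is positive. They prove that $O(1/\epsilon^2)$ samples suffice, and that a biased coin requires this many. For $\ell$ bad types their bound is $O(\ell\log\ell/\epsilon^2)$, which the revelation principle improves to $O(\log \ell/\epsilon^2)$ on partial orders. Their agents report round by round. We also study agents who report after seeing all samples, as in the same authors' work on sample selection [20]. Theorems 1 and 2 would be false without this change, as the example shows.

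Our batch setting is a persuasion problem in the sense of Glazer and Rubinstein [8], with a product structure. Revelation principles for such problems require conditions on the graph, such as nested ranges [11] or normality [4]. We impose none. Jackson and Sonnenschein [12] overcome incentive constraints by linking many decisions through quotas. We link the rounds through a code instead.

Optimal exponents are known for testing against adversaries who choose distributions adaptively [3] or edit a whole sample [1]. Vallinayagam et al. [18] study sample complexity under contamination, and Blanc and Valiant [2] compare adversaries who see the sample with those who do not. In these works, whoever alters the data opposes the tester, whereas our good agent helps her. Modak et al. [16] include a helpful transmitter who does not see the state. They observe that repeating a symbol can defeat an adversary, an idea that also appears in our Theorem 5.

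Several of our tools are classical. The gallery's list is essentially the set lower bound protocol of Goldwasser and Sipser [10], and is related to coding with states known to the encoder [7, 13]. The rounding of fractional covers in product spaces goes back to [14, 15], and our duality step is akin to that for entropies of convex corners [6]. Deriving a test from the optimality conditions of a least favorable distribution is standard; see [9]. What is new, to our knowledge, is that these tools give a policy that is optimal against a best-responding bad agent on every graph. Theorem 4 uses the Kahn–Kalai conjecture, proved by Park and Pham [17].

## 2 Preliminaries

We follow the notation of [19]. A bipartite graph joins a finite sample space $S$ to a finite signal space $\Sigma$. Let $n=|S|$. A sample $s$ can be turned into any signal in its neighborhood $N(s)\neq\varnothing$. For $A\subseteq\Sigma$, let $\mathrm{pre}(A)=\{s: N(s)\cap A\ne\varnothing\}$. For $\mathbf s=(s^1,\dots,s^T)$, let $N(\mathbf s)=N(s^1)\times\dots\times N(s^T)$.

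A *sub-distribution* is a vector $x\in\mathbb R^S_{\ge0}$ of total mass at most $1$. One may think of the missing mass as an extra outcome that leads to rejection. We write $x(\phi)=\sum_s x(s)\phi(s)$ and $x^T(\mathbf s)=\prod_t x(s^t)$. For a distribution $x\in\Delta(S)$, we write $x\to\alpha$ if some randomized choice of $\sigma\in N(s)$, for $s\sim x$, has distribution $\alpha$.

The agent draws $T$ i.i.d. samples. The principal commits to a *policy* $f:\Sigma^T\to[0,1]$, which gives the probability of accepting each report. We identify a set $F\subseteq\Sigma^T$ with the policy that accepts exactly $F$. Every agent maximizes his probability of acceptance.

**Definition 1** (Batch and Adaptive Reporting). Under *batch* reporting, the agent sees all his samples first. His acceptance probability is

$$p_{\rm bat}(f,x,T)=\sum_{\mathbf s\in S^T}x^T(\mathbf s)\max_{\boldsymbol\sigma\in N(\mathbf s)}f(\boldsymbol\sigma).$$

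Under *adaptive* reporting [19], he sends each signal before seeing the next sample. Then $p_{\rm ada}(f,x,T)=v_0$, where $v_T=f$ and, for each history $h\in\Sigma^{t-1}$,

$$v_{t-1}(h)=\sum_s x(s)\max_{\sigma\in N(s)}v_t(h,\sigma).$$

We use the same formulas when $x$ is a sub-distribution.

**Definition 2** (Error and Sample Complexity). For a good distribution $g$, a compact set $B$ of bad distributions, and $\bullet\in\{{\rm bat},{\rm ada}\}$, let

$$\mathrm{err}_\bullet(g,B,T)=\min_f\Big(1-p_\bullet(f,g,T)+\max_{b\in B}p_\bullet(f,b,T)\Big).$$

Let $T_\bullet(g,B)$ be the least $T\ge 1$ for which this is at most $1/4$. When $B=\{b\}$ we write $b$.

Good and bad agents always report under the same rules. By Proposition 1 of [19], the directed total variation distance is

$$d_{\rm DTV}(x,y)=\max_{A\subseteq\Sigma}\big(x(\mathrm{pre}(A))-y(\mathrm{pre}(A))\big).$$

We take this as the definition, also for sub-distributions.

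We use two classical results on testing $g$ against $x$ from unmodified samples [5, Chapter 11]. *Chernoff's theorem* states that

$$\lim_{T\to\infty}-\frac1T\ln\sum_{\mathbf s}\min\{g^T(\mathbf s),x^T(\mathbf s)\}=\mathrm{Ch}(g,x):=-\ln\inf_{0<\lambda<1}\sum_s g(s)^\lambda x(s)^{1-\lambda}.$$

*Stein's lemma* concerns tests that accept $g$ with probability at least $1-\delta$, for fixed $\delta\in(0,1)$. It states that their least probability of accepting $x$ has exponent $\mathrm{KL}(g\|x)=\sum_s g(s)\ln(g(s)/x(s))$. Both results apply to sub-distributions $x$, by adding the extra outcome.

## 3 Basic Structural Results

This section describes what a bad agent can pretend to be, and what the principal can check. The two descriptions turn out to be dual. All proofs are in the appendices.

**Definition 3** (Imitation Set). The imitation set of $b\in\Delta(S)$ is

$$\mathcal M(b)=\{x\in\mathbb R^S_{\ge0}: x(\mathrm{pre}(A))\le b(\mathrm{pre}(A))\text{ for all }A\subseteq\Sigma\}.$$

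For a set $B$, let $\mathcal M(B)=\bigcup_{b\in B}\mathcal M(b)$.

Taking $A=\Sigma$ shows that these vectors are sub-distributions. If $B$ is compact and convex, so is $\mathcal M(B)$. It is essential to allow mass less than one. The bad photographer's imitation set contains no full distribution other than his own, but it does contain $g/2$.

**Proposition 1** (Imitation). *For every policy $f$, sub-distribution $x$, distribution $b$, and $\bullet\in\{{\rm bat},{\rm ada}\}$,*

$$p_\bullet(f,x,T)\le p_\bullet(f,b,T)+T\,d_{\rm DTV}(x,b).$$

*In particular, $p_\bullet(f,x,T)\le p_\bullet(f,b,T)$ for all $x\in\mathcal M(b)$.*

We now turn to the principal. She would like to assign a score to each sample and multiply the scores, as in a likelihood ratio test.

**Definition 4** (Coverage Function). A coverage function is a function $\psi=\sum_{A\subseteq\Sigma}w_A\mathbf 1_{\mathrm{pre}(A)}$ on $S$, where all $w_A\ge0$.

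The next proposition says that any score can be raised to a coverage function without helping the bad agent more than imitation already does.

**Proposition 2** (Duality). *Let $B\subseteq\Delta(S)$ be compact and convex. For every $\phi:S\to\mathbb R_{\ge0}$ there is a coverage function $\psi\ge\phi$ with*

$$\max_{b\in B}b(\psi)=\max_{x\in\mathcal M(B)}x(\phi).$$

The principal cannot in general read $\psi(s)$ off a signal. Nevertheless, she can test whether the product of the scores is large.

**Proposition 3** (Random Lists). *For every coverage function $\psi$ and every $\tau>0$, there is a random set $F\subseteq\Sigma^T$ such that for all $\mathbf s\in S^T$,*

$$\Pr[N(\mathbf s)\cap F=\varnothing]=\exp\Big(-\tau\prod_{t=1}^T\psi(s^t)\Big).$$

The randomness serves only to prove that a good list exists. In all our policies, the lists are fixed and known to the agent.

## 4 Optimal Policies on General Graphs

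Call a function $a:S^T\to[0,1]$ a *test*. A test is what the principal would use if she could see the samples, and it accepts $x$ with probability $x^T(a)$. Our main theorem converts policies into tests and back.

**Theorem 1** (Revelation Principle for Arbitrary Graphs). *Fix any graph, any $T$, and any compact convex $B\subseteq\Delta(S)$.*

*(i) For every policy $f$ there is a test $a$ such that $g^T(a)=p_{\rm bat}(f,g,T)$ for all $g\in\Delta(S)$, and*

$$\max_{x\in\mathcal M(B)}x^T(a)\le\max_{b\in B}p_{\rm bat}(f,b,T).$$

*(ii) For every test $a$ there is a policy $f$ such that $p_{\rm bat}(f,g,T)\ge g^T(a)$ for all $g\in\Delta(S)$, and*

$$\max_{b\in B}p_{\rm bat}(f,b,T)\le 2n(T+1)^{3n}\max_{x\in\mathcal M(B)}x^T(a).$$

Thus the whole trade-off between the two error exponents is that of a non-strategic problem, for any collection of good types. Here is one consequence.

**Corollary 1** (Strategic Stein's Lemma). *Let $\Gamma\subseteq\Delta(S)$ be compact, let $B$ be compact and convex, and fix $\delta\in(0,1)$. Let $\beta_T$ be the minimum of $\max_{b\in B}p_{\rm bat}(f,b,T)$ over policies with $p_{\rm bat}(f,g,T)\ge1-\delta$ for all $g\in\Gamma$. Then*

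$$\lim_{T\to\infty}-\frac1T\ln\beta_T=\min_{g\in\Gamma}\ \min_{x\in\mathcal M(B)}\mathrm{KL}(g\|x).$$

The polynomial factor in Theorem 1 is large when $S$ is. With two distributions, we can remove all dependence on the size of the graph.

**Definition 5** (Directed Chernoff Information). $C(g,b)=\min_{x\in\mathcal M(b)}\mathrm{Ch}(g,x)$.

**Theorem 2** (Exact Exponent and Instance-Optimal Sample Complexity). *Fix any graph and any $g,b\in\Delta(S)$, and let $C=C(g,b)$. If $C=\infty$, the optimal batch error is zero for all $T\ge1$. Otherwise, for all $T\ge1$,*

$$\tfrac12e^{-2TC}\le\mathrm{err}_{\rm bat}(g,b,T)\le(2+TC)\,e^{-TC},$$

*and*

$$\lim_{T\to\infty}-\frac1T\ln\mathrm{err}_{\rm bat}(g,b,T)=C.$$

*Hence, for $0<C<\infty$ and $\delta\le1/4$, the least number of samples that gives error at most $\delta$ lies between*

$$\frac{\ln(1/(2\delta))}{2C}\qquad\text{and}\qquad\Big\lceil\frac{2\ln(2/\delta)}{C}\Big\rceil.$$

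*The lower bounds on the error and on the number of samples also hold under adaptive reporting.*

In the example, $g/2\in\mathcal M(b)$ gives $C\le\ln2$, so the gallery's list has the optimal exponent. In general, $C(g,b)=0$ exactly when $d_{\rm DTV}(g,b)=0$. Computing $C$ is therefore NP-hard, by Theorem 2 of [19].

A late deadline gives more freedom to both types, so it is not obvious whom it favors. The next theorem settles this.

**Theorem 3** (The Value of a Late Deadline). *Whenever $d_{\rm DTV}(g,b)>0$,*

$$\tfrac1{12}\,T_{\rm bat}(g,b)\le T_{\rm ada}(g,b)\le 8\,T_{\rm bat}(g,b)^2.$$

*For every $k$, there is an instance with $2k$ signals in which $T_{\rm bat}=\Theta(k)$ and $T_{\rm ada}=\Theta(k^2)$.*

In that instance, a good sample offers $k+1$ random signals and a bad sample offers $k$. Round by round, the extra option is buried in noise. In a batch, it multiplies the number of available reports by exactly $(1+1/k)^T$.

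## 5 When There Are Many Bad Types

Theorem 1(ii) needs convexity. Suppose there are two signals, and the good agent can always send both. Bad type $i\in\{1,2\}$ can always send signal $i$, and can send the other with probability $1/2$. The test that requires every sample to offer both signals accepts each imitation with probability at most $2^{-T}$. But any fixed report is available to one of the two bad types with probability at least $2^{-T/2}$.

How large can this overhead be? The policy of [19] devotes a separate block of rounds to each of the $\ell$ bad types. It only counts signals in fixed sets, so it also works under batch reporting. One might hope that a good code could examine many types at once, and need only $\mathrm{poly}(|\Sigma|,1/\epsilon)$ samples however many bad types there are. On partial orders such a bound holds [19, Theorem 6]. In general it fails.

**Theorem 4** (Bad Types Must Be Excluded Almost One at a Time). *For every $\ell\ge2$ there is a graph with $O(\log^{28}\ell)$ signals, a distribution $g$, and a set $B$ of $\ell$ distributions, such that $d_{\rm DTV}(g,b)\ge1/2$ for all $b\in B$ and*

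$$T_{\rm bat}(g,B)>\frac{\ell}{16\lceil\log_2\ell\rceil}.$$

*In particular, $\exp(|\Sigma|^{\Omega(1)})$ samples can be necessary at constant distance.*

We have not optimized the exponent $28$. In the construction, each bad type has a set of signals that he can send only in lucky rounds, and these sets are nearly disjoint. The difficulty is that the policy may tie the rounds together in arbitrary ways. We use the Kahn–Kalai theorem to obtain a short description of the rounds in which a bad type is caught. If too many rounds catch two different types, these descriptions compress the good agent's random samples, which is impossible. This lets us halve the set of relevant rounds repeatedly, until none are left.

Adaptive reporting is more limited still. It can need exponentially many samples even when the sample space is small, and even when batch reporting makes the problem trivial.

**Theorem 5** (Adaptive Reporting against Many Bad Types). *For every $k\ge3$, there are instances of the following two kinds, each with $d_{\rm DTV}(g,b)\ge1/9$ for all $b\in B$:*

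*(i) $|S|+|\Sigma|=5k+3$ and $T_{\rm ada}(g,B)\ge\frac34e^{k/8}$.*

*(ii) $|\Sigma|=\binom k2$ and $T_{\rm ada}(g,B)\ge\frac38e^{k/36}$, while $T_{\rm bat}(g,B)\le12$.*

## 6 Future research

Our optimal policies are lists of exponential length. It would be useful to know on which graphs they can be replaced by codes that are efficient for both parties. We have not determined the exact exponent against a non-convex family, even one with two members. Also, Theorem 4 uses a separate sample for each bad type, so it leaves open whether $\mathrm{poly}(|S|,|\Sigma|,1/\epsilon)$ samples always suffice under batch reporting. Finally, one may ask whether Theorem 1 has an analogue when transformations have costs.

## A Omitted Proofs From Section 3

*Proof of Proposition 1.* Let $\epsilon=d_{\rm DTV}(x,b)\ge0$. For $u:\Sigma\to[0,1]$, put $\hat u(s)=\max_{\sigma\in N(s)}u(\sigma)$. Then $\hat u=\int_0^1\mathbf 1_{\mathrm{pre}(\{u>\theta\})}\,d\theta$, so

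$$x(\hat u)\le b(\hat u)+\epsilon.\tag{1}$$

For batch reporting, replace $x$ by $b$ in one coordinate at a time. When all samples except $s^t$ are fixed, the function $\max_{N(\mathbf s)}f$ has the form $\hat u(s^t)$. The other coordinates have total mass at most $1$. By (1), each replacement therefore lowers the value by at most $\epsilon$.

For adaptive reporting, let $v^x_t$ and $v^b_t$ be the two value functions. Backward induction, applying (1) to $u=v_t^b(h,\cdot)$, gives $v_t^x\le v_t^b+(T-t)\epsilon$ for all $t$. ∎

*Proof of Proposition 2.* Write $\psi_w=\sum_Aw_A\mathbf 1_{\mathrm{pre}(A)}$. For each $b$, linear programming duality gives

$$\max_{x\in\mathcal M(b)}x(\phi)=\min\{b(\psi_w):w\ge0,\ \psi_w\ge\phi\}.$$

Truncating each weight at $\max_s\phi(s)$ preserves feasibility. So we may restrict $w$ to a compact convex set that does not depend on $b$. Since $b(\psi_w)$ is bilinear, the minimax theorem lets us exchange $\max_{b\in B}$ and $\min_w$. ∎

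*Proof of Proposition 3.* Let $\psi=\psi_w$. Select each tuple $(A^1,\dots,A^T)$ of subsets of $\Sigma$ independently, with probability $1-\exp(-\tau\prod_tw_{A^t})$. Let $F$ be the union of the boxes $A^1\times\dots\times A^T$ over the selected tuples. A box meets $N(\mathbf s)$ exactly when $s^t\in\mathrm{pre}(A^t)$ for every $t$. The sum of $\prod_tw_{A^t}$ over these tuples is $\prod_t\psi(s^t)$. ∎

## B Omitted Proofs From Section 4

For an empirical distribution $q$ of $T$ samples, let $\mathcal T_q\subseteq S^T$ be the set of sequences with that empirical distribution. Let $M$ be the number of possible $q$. We use the standard bounds [5, Section 11.1]

$$M\le(T+1)^{n-1},\qquad q^T(\mathcal T_q)\ge1/M,\qquad x^T(\mathcal T_q)\le e^{-T\,\mathrm{KL}(q\|x)}.$$

**Lemma 1** (Covering One Class). *Let $B$ be compact and convex, and let $m_q=\max_{x\in\mathcal M(B)}x^T(\mathcal T_q)$. There is a set $F_q\subseteq\Sigma^T$ that meets $N(\mathbf s)$ for every $\mathbf s\in\mathcal T_q$, and satisfies*

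$$p_{\rm bat}(F_q,b,T)\le2M^2\ln(2n^T)\,m_q\qquad\text{for all }b\in B.$$

*Proof.* Suppose first that $m_q=0$. By convexity, some $s_0$ in the support of $q$ has $x(s_0)=0$ for all $x\in\mathcal M(B)$. Apply Proposition 2 to the indicator of $s_0$. This yields a set $A$ with $s_0\in\mathrm{pre}(A)$ and $b(\mathrm{pre}(A))=0$ for all $b\in B$. Let $F_q$ consist of the reports that contain a signal from $A$.

Now suppose that $m_q>0$, and let $x_q$ attain it. Then $x_q$ is positive on the support of $q$, and maximizes $\sum_sq(s)\ln x(s)$ over the convex set $\mathcal M(B)$. Put $\phi=q/x_q$ on the support of $q$, and $\phi=0$ elsewhere. First-order optimality gives $x(\phi)\le1$ for all $x\in\mathcal M(B)$. By Proposition 2, there is a coverage function $\psi\ge\phi$ with $b(\psi)\le1$ for all $b\in B$.

Let $\Psi(\mathbf s)=\prod_t\psi(s^t)$. For $\mathbf s\in\mathcal T_q$,

$$\Psi(\mathbf s)\ge\frac{q^T(\mathbf s)}{x_q^T(\mathbf s)}=\frac{q^T(\mathcal T_q)}{m_q}\ge\frac1{Mm_q}.$$

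Draw $F$ from Proposition 3 with $\tau=Mm_q\ln(2n^T)$. Each $\mathbf s\in\mathcal T_q$ is missed with probability at most $1/(2n^T)$. So with probability at least $1/2$, none is missed.

To handle all bad types together, let $\bar b(\mathbf s)=\max_{b\in B}b^T(\mathbf s)$. The maximizer can be chosen to depend only on the empirical distribution of $\mathbf s$. Hence $\bar b$ is at most a sum of $M$ measures $b^T$ with $b\in B$, and each of these has $b^T(\Psi)=b(\psi)^T\le1$. Using $1-e^{-u}\le u$,

$$\mathbb E\sum_{\mathbf s:\,N(\mathbf s)\cap F\ne\varnothing}\bar b(\mathbf s)\le\tau\sum_{\mathbf s}\bar b(\mathbf s)\Psi(\mathbf s)\le\tau M.$$

Conditioned on no sequence of $\mathcal T_q$ being missed, this expectation is at most $2\tau M$. Let $F_q$ be a realization in that event for which the sum is at most $2\tau M$. ∎

*Proof of Theorem 1.* For (i), take $a(\mathbf s)=\max_{N(\mathbf s)}f$ and apply Proposition 1.

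For (ii), let $a_q$ be the average of $a$ over $\mathcal T_q$. Then $x^T(a)=\sum_qa_q\,x^T(\mathcal T_q)$ for every sub-distribution $x$. Define $f=\max_qa_q\mathbf 1_{F_q}$, with $F_q$ from Lemma 1.

An agent whose samples lie in $\mathcal T_q$ can obtain at least $a_q$. Thus $p_{\rm bat}(f,g,T)\ge g^T(a)$ for all $g$. For $b\in B$,

$$p_{\rm bat}(f,b,T)\le\sum_qa_q\,p_{\rm bat}(F_q,b,T)\le2M^2\ln(2n^T)\sum_qa_qm_q.$$

Each of the $M$ terms $a_qm_q$ is at most $\max_{x\in\mathcal M(B)}x^T(a)$. Finally, $2M^3\ln(2n^T)\le2n(T+1)^{3n}$. ∎

*Proof of Corollary 1.* Theorem 1(i) and Stein's lemma show that the upper limit is at most $\mathrm{KL}(g\|x)$, for every $g\in\Gamma$ and $x\in\mathcal M(B)$.

Conversely, let $a$ accept when the empirical distribution is within Euclidean distance $T^{-1/3}$ of $\Gamma$. By Chebyshev's inequality, $g^T(a)\ge1-T^{-1/3}$ for all $g\in\Gamma$. Also $x^T(a)\le M\exp(-T\min_q\mathrm{KL}(q\|x))$, where $q$ ranges over the accepted empirical distributions. By compactness and lower semicontinuity of $\mathrm{KL}$, the lower limit of $\min_{q,x}\mathrm{KL}(q\|x)$ is at least the claimed value. Now apply Theorem 1(ii). ∎

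*Proof of Theorem 2.* Write $Z(\lambda,x)=\sum_sg(s)^\lambda x(s)^{1-\lambda}$ and $Z_\lambda=\max_{x\in\mathcal M(b)}Z(\lambda,x)$. The function $Z$ is continuous, convex in $\lambda\in(0,1)$, and concave in $x$. Since $\mathcal M(b)$ is compact and convex, Sion's minimax theorem gives

$$e^{-C}=\max_{x\in\mathcal M(b)}\inf_\lambda Z(\lambda,x)=\inf_\lambda Z_\lambda.\tag{2}$$

The maximum is attained because an infimum of continuous functions is upper semicontinuous.

*Lower bound.* Let $x$ attain the maximum in (2). Fix a policy $f$, under either kind of reporting. An optimal deterministic strategy for $g$ gives an acceptance probability $a(\mathbf s)$ for each sample sequence. The same strategy is available to $x$, so Proposition 1 gives $p_\bullet(f,b,T)\ge p_\bullet(f,x,T)\ge x^T(a)$. The error of $f$ is therefore at least

$$g^T(1-a)+x^T(a)\ge\sum_{\mathbf s}\min\{g^T(\mathbf s),x^T(\mathbf s)\}.$$

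By Chernoff's theorem, the right side is $e^{-TC+o(T)}$. Moreover, by Cauchy–Schwarz,

$$e^{-2TC}\le Z(\tfrac12,x)^{2T}\le\Big(\sum_{\mathbf s}\min\{g^T,x^T\}\Big)\Big(\sum_{\mathbf s}\max\{g^T,x^T\}\Big)\le2\sum_{\mathbf s}\min\{g^T,x^T\}.$$

*Upper bound.* We claim that for every $\lambda\in(0,1)$ and $\tau>0$,

$$\mathrm{err}_{\rm bat}(g,b,T)\le(1+\tau)Z_\lambda^T+e^{-\tau}.\tag{3}$$

The left side is continuous in $b$. By compactness, $Z_\lambda$ is upper semicontinuous in $b$. So it suffices to prove (3) when $b$ has full support.

Let $x^*$ attain $Z_\lambda$. It is positive on the support of $g$. Otherwise, moving a small fraction $\theta$ of the way toward $b\in\mathcal M(b)$ would gain order $\theta^{1-\lambda}$ and lose only $O(\theta)$.

Put $\phi=(g/x^*)^\lambda$ on the support of $g$, and $\phi=0$ elsewhere. First-order optimality gives $x(\phi)\le x^*(\phi)=Z_\lambda$ for all $x\in\mathcal M(b)$. Proposition 2 then gives a coverage function $\psi\ge\phi$ with $b(\psi)=Z_\lambda$.

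Let $\Psi(\mathbf s)=\prod_t\psi(s^t)$, and draw $F$ from Proposition 3. For the bad agent,

$$\mathbb E\,p_{\rm bat}(F,b,T)\le\tau\,b^T(\Psi)=\tau Z_\lambda^T.$$

For the good agent, Markov's inequality gives

$$\Pr_{\mathbf s\sim g^T}[\Psi(\mathbf s)<1]\le\Big(\mathbb E_{s\sim g}\,\phi(s)^{-(1-\lambda)/\lambda}\Big)^T=Z_\lambda^T.$$

Hence $\mathbb E[1-p_{\rm bat}(F,g,T)]=g^T(e^{-\tau\Psi})\le Z_\lambda^T+e^{-\tau}$. Some realization of $F$ has total error at most the mean, which proves (3).

Take the infimum over $\lambda$ in (3), using (2). If $0<C<\infty$, set $\tau=TC$. If $C=\infty$, let $\tau\to\infty$. If $C=0$, the claimed upper bound is trivial. The bounds on the number of samples follow, since $(2+u)e^{-u}\le2e^{-u/2}$ for $u\ge0$. ∎

*Proof of Theorem 3.* If $C=\infty$, then $T_{\rm bat}=1$. Otherwise, Theorem 2 gives $T_{\rm ada}\ge\ln2/(2C)$ and $T_{\rm bat}\le\lceil6\ln2/C\rceil$. In both cases $T_{\rm bat}\le12T_{\rm ada}$.

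Let $\epsilon=d_{\rm DTV}(g,b)$. Proposition 1 gives $T_{\rm bat}\ge3/(4\epsilon)$. Theorem 3 of [19] states that under adaptive reporting, $T\ge2\ln(1/\delta)/\epsilon^2$ samples make both error probabilities at most $\delta$. So $T_{\rm ada}\le\lceil2\ln8/\epsilon^2\rceil\le8T_{\rm bat}^2$.

For the instance, let $\Sigma=[2k]$. The samples are the subsets of size $k$ or $k+1$, with $N(s)=s$. Let $g$ be uniform on the sets of size $k+1$, and $b$ uniform on those of size $k$.

Let $x\in\mathcal M(b)$. Summing the constraints for singletons gives $\sum_sx(s)|s|\le k$, so $x$ has mass at most $k/(k+1)$ on the support of $g$. By Hölder's inequality, $Z(\lambda,x)\le(k/(k+1))^{1-\lambda}$. Thus $C\ge\ln(1+1/k)$, and $T_{\rm bat}=O(k)$.

Under adaptive reporting, $g$ has an optimal strategy of the following form. After each history, he ranks the signals by continuation value and sends the first available one. Let $b$ use the same rankings. The rank $i\in[k+1]$ of the signal sent by $g$ and by $b$ has the respective distributions

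$$\alpha(i)=\binom{2k-i}{k}\Big/\binom{2k}{k+1},\qquad\beta(i)=\binom{2k-i}{k-1}\Big/\binom{2k}{k}.$$

Their ratio is $\alpha(i)/\beta(i)=(k+1)(k+1-i)/k^2$. Since $\Pr_\beta[i>r]\le2^{-r}$,

$$\mathrm{Var}_\beta(i)\le\mathbb E_\beta(i-1)^2\le\sum_{r\ge1}(2r-1)2^{-r}=3.$$

Therefore $\mathrm{KL}(\alpha\|\beta)\le\mathrm{Var}_\beta(\alpha/\beta)\le12/k^2$. By the chain rule and Pinsker's inequality, the two reports have total variation distance at most $\sqrt{6T}/k$. Error $1/4$ requires this to be at least $3/4$, so $T_{\rm ada}\ge3k^2/32$. The two remaining bounds follow from $T_{\rm ada}\le8T_{\rm bat}^2$. ∎

## C Omitted Proofs From Section 5

Let $\mu_\theta$ be the distribution of a subset of $[T]$ that contains each element independently with probability $\theta$. A family of sets is *increasing* if it is closed under taking supersets. We use the following form of the Kahn–Kalai theorem.

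**Theorem 6** (Park and Pham [17]). *There is an absolute constant $K\ge1$ with the following property. Let $\mathcal L\subseteq2^{[T]}$ be increasing, let $\theta\in(0,1)$, and suppose that $\mu_\theta(\mathcal L)<1/2$. Then for every $0<\rho\le\theta/(K\log_2\max\{T,2\})$ there is a family $\mathcal J$ such that every member of $\mathcal L$ contains a member of $\mathcal J$, and*

$$\sum_{J\in\mathcal J}\rho^{|J|}\le1/2.$$

The last inequality forces all members of $\mathcal J$ to be nonempty.

*Proof of Theorem 4.* Let $L=\lceil\log_2\ell\rceil$ and $\rho=1/(4KL^3)$. Choose a prime $k=O(L^{14})$ such that

$$\Big(\frac{\rho}{8L}\Big)^3\frac kL\ge2L.\tag{4}$$

Let $\Sigma=\mathbb Z_k^2$. Let $Y$ be a set of $\ell$ distinct polynomials over $\mathbb Z_k$ of degree less than $L$. Any two of them agree on at most $L$ points. For $y\in Y$, put $A_y=\{(j,y(j)):j\in\mathbb Z_k\}$. There are three kinds of samples:

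- a sample $j$ for each $j\in\mathbb Z_k$, with $N(j)=\{j\}\times\mathbb Z_k$;
- a sample $s_y$ for each $y\in Y$, with $N(s_y)=\Sigma\setminus A_y$;
- a sample $*$, with $N(*)=\Sigma$.

Let $g$ be uniform on $\mathbb Z_k$, let $b_y$ be uniform on $\{s_y,*\}$, and let $B=\{b_y:y\in Y\}$. The set $A_y$ shows that $d_{\rm DTV}(g,b_y)\ge1/2$.

Suppose that $T\le\ell/(16L)$ and that some policy $f$ has error at most $1/4$. For every $x$,

$$p_{\rm bat}(f,x,T)=\int_0^1p_{\rm bat}(\{f>\theta\},x,T)\,d\theta.$$

So some set $F$ satisfies

$$1-p_{\rm bat}(F,g,T)+\frac1\ell\sum_yp_{\rm bat}(F,b_y,T)\le\frac14.$$

Then $p_{\rm bat}(F,g,T)\ge3/4$, and the set $Y_0=\{y:p_{\rm bat}(F,b_y,T)\le1/2\}$ has at least $\ell/2$ members. We will reach a contradiction by showing that $p_{\rm bat}(F,g,T)\le1/2$.

**Step 1: Dividing the bad agent's luck into $L$ portions.** Let $\mathcal U_y^0$ be the family of sets $W\subseteq[T]$ that contain $\{t:\sigma^t\in A_y\}$ for some $\boldsymbol\sigma\in F$. Type $b_y$ is accepted exactly when the set of rounds in which he draws $*$ belongs to $\mathcal U_y^0$. Thus $\mu_{1/2}(\mathcal U^0_y)\le1/2$ for $y\in Y_0$.

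For $0\le r<L$ and $X\subseteq[T]$, define

$$\mathcal L_y^r(X)=\{W:X\cup W\in\mathcal U_y^r\},\qquad\mathcal U_y^{r+1}=\Big\{X:\mu_{1/(2L)}\big(\mathcal L^r_y(X)\big)\ge1-\frac1{4L}\Big\}.$$

All these families are increasing. We claim that

$$\varnothing\notin\mathcal U_y^L\qquad\text{for all }y\in Y_0.\tag{5}$$

Otherwise, start from $\varnothing$ and add $L$ independent sets drawn from $\mu_{1/(2L)}$. Each addition takes a member of $\mathcal U_y^{r+1}$ to a member of $\mathcal U_y^r$, except with probability at most $1/(4L)$. So the union lies in $\mathcal U_y^0$ with probability at least $3/4$. But the union has distribution $\mu_\theta$ for some $\theta\le1/2$, which contradicts $y\in Y_0$.

Next, suppose that $X\notin\mathcal U_y^{r+1}$. Then $\mu_{1/(4L^2)}(\mathcal L^r_y(X))<1/2$. Otherwise, a union of $2L$ independent sets from $\mu_{1/(4L^2)}$ would lie in $\mathcal L_y^r(X)$ with probability at least $1-4^{-L}\ge1-1/(4L)$. That union has distribution $\mu_\theta$ with $\theta\le1/(2L)$, so $X$ would belong to $\mathcal U_y^{r+1}$.

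Theorem 6 therefore applies to $\mathcal L_y^r(X)$ with our value of $\rho$. Fix a resulting family $\mathcal J_y^r(X)$ for each such triple $(r,y,X)$. These families do not depend on the good agent's samples.

**Step 2: Halving the relevant rounds.** Call $\mathbf j\in\mathbb Z_k^T$ *accepted* if $N(\mathbf j)$ meets $F$. For each accepted $\mathbf j$, fix a report $((j_t,z_t))_{t\in[T]}\in F$, and put

$$I_y=\{t:y(j_t)=z_t\}.$$

By definition, $I_y\in\mathcal U_y^0$ for every $y$.

Call $U\subseteq[T]$ *$r$-sufficient* for $\mathbf j$ if $I_y\cap U\in\mathcal U_y^r$ for at least $\ell/2-r\ell/(4L)$ types $y\in Y_0$. The set $[T]$ is $0$-sufficient. By (5), the empty set is not $L$-sufficient.

Say that an accepted $\mathbf j$ is *stuck at level $r$* if some $r$-sufficient set $U$ has no $(r+1)$-sufficient subset of size at most $|U|/2$. Since $T<2^L$, halving $L$ times would reach the empty set. So every accepted $\mathbf j$ is stuck at some level $r\in\{0,\dots,L-1\}$. It now suffices to prove, for each $r$, that

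$$\Pr_{\mathbf j\sim g^T}[\mathbf j\text{ is stuck at level }r]\le\frac1{2L}.\tag{6}$$

Fix $r$ for the rest of the proof.

**Step 3: Guessing the good agent's samples.** We define a tree of *transcripts*, without reference to $\mathbf j$. A transcript is a sequence of steps. It determines sets $D\subseteq V\subseteq[T]$, an *owner* $o_t\in Y$ for each $t\in V$, and a *guess* $c_t\in\mathbb Z_k$ for each $t\in D$. The empty transcript has $V=D=\varnothing$. A step consists of the following choices.

1. Choose a type $y$, not used in an earlier step, such that $X=\{t\in D:y(c_t)=o_t(c_t)\}$ does not belong to $\mathcal U_y^{r+1}$.
2. Choose $J\in\mathcal J_y^r(X)$ disjoint from $D$.
3. For each $t\in J\cap V$, choose $c_t$ with $y(c_t)=o_t(c_t)$, and add $t$ to $D$. Then add each $t\in J\setminus V$ to $V$, with owner $y$.

Thus $V$ holds the rounds that have been named at least once, and $D$ those named twice. Each step increases $|V|+|D|$ by $|J|\ge1$. A transcript with $h$ steps therefore has

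$$h\le|V|+|D|\le2T\le\frac{\ell}{8L}.\tag{7}$$

Give such a transcript the weight

$$\omega=\ell^{-h}\rho^{|V|+|D|}L^{-|D|}.$$

In a step there are at most $\ell$ choices of $y$. Each new guess has at most $L$ possible values, because $y\ne o_t$. Since also $\sum_J\rho^{|J|}\le1/2$, the children of a transcript have at most half its weight in total. So the nonempty transcripts have total weight at most $1$.

Let $\Phi(\mathbf j)$ be the sum of $\omega k^{|D|}$ over the nonempty transcripts that satisfy $c_t=j_t$ for all $t\in D$. A fixed transcript satisfies this condition with probability $k^{-|D|}$. Hence

$$\mathbb E_{\mathbf j\sim g^T}\,\Phi(\mathbf j)\le1.\tag{8}$$

**Step 4: Stuck sequences are easy to guess.** Suppose that $\mathbf j$ is stuck at level $r$, with witness $U$. Call a transcript *faithful* if $V\subseteq U$, if $t\in I_{o_t}$ for all $t\in V$, and if $c_t=j_t$ for all $t\in D$. The empty transcript is faithful.

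We claim that a faithful transcript with $|D|\le|U|/2$ has at least $\ell/(8L)$ faithful children. The set $U$ is $r$-sufficient and $D$ is not $(r+1)$-sufficient. So at least $\ell/(4L)$ types $y$ satisfy

$$I_y\cap U\in\mathcal U_y^r\qquad\text{and}\qquad I_y\cap D\notin\mathcal U_y^{r+1}.$$

By (7), at least $\ell/(8L)$ of them are unused. Fix such a $y$, and consider the three choices in turn.

1. For $t\in D$ we have $c_t=j_t$ and $o_t(c_t)=z_t$. So $X=I_y\cap D$, and $y$ is a legal choice.
2. The set $(I_y\cap U)\setminus D$ belongs to $\mathcal L_y^r(X)$. It therefore contains some $J\in\mathcal J_y^r(X)$, and this $J$ is disjoint from $D$.
3. For $t\in J\cap V$ we have $y(j_t)=z_t=o_t(j_t)$. So $c_t=j_t$ is a legal guess.

The resulting child is faithful, which proves the claim.

Starting from the empty transcript, follow faithful children, and stop as soon as $|D|>|U|/2$. By (7), this gives a finite tree. A walk that picks a uniformly random child at each node reaches a given leaf of depth $h$ with probability at most $(8L/\ell)^h$. Therefore

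$$\sum_{\text{leaves}}(8L/\ell)^h\ge1.$$

At a leaf, $|D|\ge1$ and $h\le|V|+|D|\le3|D|$. Using (4),

$$\omega k^{|D|}\ge\Big(\frac{8L}{\ell}\Big)^h\bigg[\Big(\frac{\rho}{8L}\Big)^3\frac kL\bigg]^{|D|}\ge2L\Big(\frac{8L}{\ell}\Big)^h.$$

Summing over the leaves gives $\Phi(\mathbf j)\ge2L$. Markov's inequality and (8) now give (6), which completes the proof. ∎

For Theorem 5 we need one more lemma.

**Lemma 2.** *Suppose there is a distribution $\pi$ over $B$ such that $\Pr_{b\sim\pi}[b\not\to\alpha]\le\gamma$ whenever $g\to\alpha$. Then $T_{\rm ada}(g,B)\ge3/(4\gamma)$.*

*Proof.* Fix a policy $f$ and an optimal strategy for $g$. Let $\alpha_h$ be the distribution of his next signal after history $h$. Let type $b$ report $\alpha_h$ after $h$ whenever $b\to\alpha_h$.

If $b\to\alpha_h$ for every proper prefix $h$ of a report, then $b$ and $g$ send that report with the same probability. For a fixed report and $b\sim\pi$, this condition fails with probability at most $T\gamma$. Hence

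$$\mathbb E_{b\sim\pi}\,p_{\rm ada}(f,b,T)\ge p_{\rm ada}(f,g,T)-T\gamma,$$

and the error is at least $1-T\gamma$. ∎

*Proof of Theorem 5.* (i) Let $\Sigma=\{\bot\}\cup([k]\times\{0,1\})$. Every sample can be turned into $\bot$. The samples, with their other options, are:

- an empty sample, with no other option;
- a sample $j$ for each $j\in[k]$, with options $(j,0)$ and $(j,1)$;
- a sample $s_{j,z}$ for each $(j,z)\in[k]\times\{0,1\}$, with the single option $(j,z)$;
- a sample $*$, with every option.

Let $g$ put mass $1/2$ on the empty sample and $1/(2k)$ on each $j$. For $y\in\{0,1\}^k$, let $b_y$ put mass $3/8$ on $*$ and $5/(8k)$ on each $s_{j,y_j}$. The set $A_y=\{(j,1-y_j):j\in[k]\}$ shows that $d_{\rm DTV}(g,b_y)\ge1/8$.

Suppose that $g\to\alpha$, so that $\alpha(j,0)+\alpha(j,1)\le1/(2k)$ for each $j$. If $\alpha(A_y)\le3/8$, then $b_y\to\alpha$. He uses $*$ for the signals in $A_y$, uses $s_{j,y_j}$ for $(j,y_j)$, and sends the remaining mass to $\bot$.

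For uniform $y$, the quantity $\alpha(A_y)$ is a sum of $k$ independent terms in $[0,1/(2k)]$, and has mean at most $1/4$. By Hoeffding's inequality, it exceeds $3/8$ with probability at most $e^{-k/8}$. Apply Lemma 2.

(ii) Let $\Sigma$ be the edge set of the complete graph on $k$ vertices. The samples are the nonempty subsets of $\Sigma$, with $N(s)=s$. Under $g$, the sample is the set of edges at a uniformly random vertex. For each $A\notin\{\varnothing,\Sigma\}$, let $b_A$ be uniform on $\{A,\ \Sigma\setminus A,\ \Sigma\}$.

Under batch reporting, consider the requirement that two given rounds carry the same signal. The good agent can always meet it, because any two of his samples share an edge. Type $b_A$ meets it with probability $7/9$. Proposition 1 with $T=2$ then gives $d_{\rm DTV}(g,b_A)\ge1/9$. Imposing the requirement on six disjoint pairs of rounds gives error $(7/9)^6<1/4$, so $T_{\rm bat}\le12$.

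Under adaptive reporting, suppose that $g\to\alpha$. Then $\alpha(\sigma)\le2/k$ for every $\sigma$, so $\sum_\sigma\alpha(\sigma)^2\le2/k$. We have $b_A\to\alpha$ whenever $\alpha(A)\in[1/3,2/3]$. For a uniformly random $A\subseteq\Sigma$, Hoeffding's inequality shows that this condition fails with probability at most $2e^{-k/36}$. The sets $\varnothing$ and $\Sigma$ both fail it, so excluding them only lowers the probability. Apply Lemma 2. ∎
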